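# UPPER AND LOWER RATES FOR LOCATING THE GLOBAL MAXIMUM OF A RANDOMLY TILTED FUNCTION

Claude

*Autonomous unpublished manuscript*

Let $f$ be any function on $[-1,1]^k$ with bounded $p$th derivatives, $p\ge2$, and add to it a linear function whose slope is uniformly distributed on a fixed cube. We show that $n$ sequentially designed observations with bounded variance locate the global maximum of the sum with mean error $O(n^{-(p-1)/(2p)})$, uniformly in $f$. No concavity, curvature or separation of peaks is assumed. More generally, for each Hölder exponent $p>1$ we find the minimax distribution of the error up to constant factors. The lower bounds assume regular error densities, such as the normal. For $p\ge2$ the order does not depend on $k$, and the minimax mean squared error has order $n^{-p/(2p+1)}$. If $k(p-2)\ne4p$, we also find the rate for slopes that shrink with $n$. It has a jump when $k(p-2)>4p$.

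*Key words and phrases.* Global maximum, sequential design, minimax rate, random linear perturbation.

**1. Introduction.** Chen (1988) proved that no sequential design locates the global maximum of a regression function with bounded $p$th derivative, $p\ge3$ odd, at a rate faster than $\kappa_n=n^{-(p-1)/(2p)}$. His alternatives are the parabola $-x^2$ with a small arctangent step added near its vertex. The procedures known to attain $\kappa_n$ also rely on something like the parabola. The descendants of the method of Kiefer and Wolfowitz (1952), such as those of Fabian (1967) and Polyak and Tsybakov (1990), need strong concavity or a similar condition. Loginov et al. (2026) and Zhang et al. (2026) determine the dependence on the dimension under strong concavity. The estimate of Belitser, Ghosal and van Zanten (2012) is global, but its uniform guarantee requires an interior maximum, curvature bounded away from zero and a fixed margin over other peaks.

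In the worst case some such condition is unavoidable, as the functions $\pm tx$ with tiny $t$ show. On the whole smoothness class in $k$ variables, even the shortfall of the attained value from the maximum is at least of order $n^{-p/(2p+k)}$, against $\kappa_n^2$ under strong concavity. Wang, Balakrishnan and Singh (2019) obtain smaller shortfalls under conditions on the level sets, but their bounds do not go below $n^{-1/2}$.

We ask whether $\kappa_n$ is a consequence of the derivative bound alone, once accidents of position are averaged out. An arbitrary smooth $f$ is chosen first, and the function to be maximized is then $f(x)+a\cdot x$ with a random slope $a$. One may think of $f$ as a yield and of $-a$ as the prices of the inputs. Neither half of the classical theory answers the question. The upper bounds do not apply, and Chen's step moves the maximum by only $O(n^{-1/2})$ on the average (Remark 2.6).

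The answer is affirmative. Suppose that $p\ge2$, that $a$ is uniform on a fixed cube and, for example, that the errors are normal. For large $n$ and $r\le1/40$, the minimax probability of missing the maximum by $r$ or more has the exact order

$$\min\{1,\ \kappa_n/r,\ (r/n)^{p/(2p+1)}r^{-2}\}$$

in every dimension. One estimate attains it for all $r$. The second term comes from maxima of small curvature and the third from maxima hidden on nearly flat segments. The mean error has order $\kappa_n$ and the mean shortfall order $\kappa_n^2$, as for strongly concave functions. The mean squared error has the larger order $n^{-p/(2p+1)}$, which is Stone's (1980) rate for a function of one variable.

Section 2 states the conditions. Section 3 treats the geometry of the tilt, the estimate and two families of alternatives.

Section 4 has the main result, Theorem 4.1, which also covers $1<p<2$, where the dimension enters. Theorem 4.2 gives the moments and Theorem 4.3 treats shrinking slopes.

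Averaging over a perturbation of a worst case is the smoothed analysis of Spielman and Teng (2004). That a generic tilt produces a well-behaved optimum is known qualitatively [Drusvyatskiy, Ioffe and Lewis (2016)], and quantitatively for discrete problems [Beier and Vöcking (2006)]. Lemma 3.2 and inequality (3.2) are versions of the stability bounds of Suggala and Netrapalli (2020) and Agarwal, Gonen and Hazan (2019). The pairing of a cap with a polar cap in Lemma 3.1 is used for polytope approximation by Arya et al. (2022). The estimate combines known devices: medians of means [Nemirovsky and Yudin (1983)], knockout tournaments [Feige et al. (1994)], tree search [Bubeck et al. (2011)], elimination without a union bound [Even-Dar, Mannor and Mansour (2006); Karnin, Koren and Somekh (2013)] and a final polynomial fit, as in Belitser, Ghosal and van Zanten (2012).

**2. Assumptions.**

CONDITION 2.1. $I=[-1,1]^k$, and $|\cdot|$ is the maximum norm. The numbers $p>1$ and $K>0$ are real, and $p_0$ is the largest integer less than $p$. $F$ consists of all $p_0$ times continuously differentiable functions on $I$ whose partial derivatives of order $p_0$ are Hölder continuous with exponent $p-p_0$ and constant $K$. For $f\in F$, $\chi(f)$ is the lexicographically first point of global maximum, and $\Delta_f(x)=f(\chi(f))-f(x)$ is the shortfall at $x$. For $a\in R^k$ we put $f_a(x)=f(x)+a\cdot x$.

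For integer $p$, this is the class with $p$th derivatives bounded almost everywhere. No bound is placed on the lower derivatives, and $f_a\in F$ whenever $f\in F$.

DEFINITION 2.2. An estimate chooses points $X_1,\dots,X_n$ in $I$ in turn and receives responses $Y_1,\dots,Y_n$. The rule that selects $X_i$ from the earlier observations may be randomized and may depend on $n$, but not on the regression function. The result is a function $T_n$ of the observations, with values in $I$.

The first of the next two conditions serves for upper bounds and the second for lower bounds.

CONDITION 2.3. Given $X_i$ and the earlier observations, $Y_i$ has mean $f(X_i)$ and variance at most $\sigma^2$.

CONDITION 2.4. Given $X_i$ and the earlier observations, $Y_i$ has density $g(\cdot,X_i,f(X_i))$. For all $x,t,t'$, the Kullback–Leibler divergence of $g(\cdot,x,t)$ from $g(\cdot,x,t')$ is at most $\Lambda(t-t')^2$.

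Normal errors with constant variance satisfy both. Chen's Condition 2.3 implies our Condition 2.4, by a Taylor expansion of $\log g$.

NOTATION 2.5. Put $\kappa_n=n^{-(p-1)/(2p)}$ and $h_n=n^{-1/(2p)}$, so that $\kappa_nh_n=h_n^p=n^{-1/2}$. We write $P_f$ and $E_f$ when the regression function is $f$. Let $0<s\le1$. We write $\bar P_f$ and $\bar E_f$ when $a$ is drawn uniformly from $[-s,s]^k$ and the regression function is then $f_a$. In that case $\chi$ and $\Delta$ mean $\chi(f_a)$ and $\Delta_{f_a}$. Our lower bounds hold even for estimates that know $a$ and $s$, and our estimate uses neither. Unless stated otherwise, $c$, $C$ and $n_0$ are positive constants depending only on $p,k,K$ and on $\sigma$ or $\Lambda$.

REMARK 2.6. Let $k=1$ and let $f$ and $\tilde f$ be strictly concave. For $|x|<1$ we have $\chi(f_a)>x$ if and only if $f'(x)+a>0$. By Fubini's theorem,

$$\int_R|\chi(f_a)-\chi(\tilde f_a)|\,da=\int_{-1}^1|f'-\tilde f'|\,dx .$$

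Chen's step is $2\delta n^{-1/2}$ times an arctangent. It is monotone, so for his alternatives with small $\delta$ the right side is at most $2\pi\delta n^{-1/2}$. A lower bound of order $\kappa_n$ therefore needs different alternatives.

**3. The lemmas.** The first two lemmas hold for every continuous $f$ on $I$. Put $\Phi(a)=\max_If_a$, and let $\Gamma(a,\varepsilon)$ be the convex hull of $\{x\in I:f_a(x)\ge\Phi(a)-\varepsilon\}$. For $J\subset\{1,\dots,k\}$, let $V_J(a,\varepsilon)$ be the $|J|$-dimensional volume of its projection on the coordinates in $J$, with $V_\emptyset=1$.

LEMMA 3.1. *For every nonempty $J$ and every $\varepsilon>0$, $\bar E_fV_J(a,\varepsilon)^2\le C(\varepsilon/s)^{|J|}$.*

PROOF. Put $\nu=|J|$ and fix the coordinates of $a$ outside $J$. Replace $f$ by the maximum of $f(x)+\sum_{i\notin J}a_ix_i$ over the coordinates of $x$ outside $J$. This is a continuous function on $[-1,1]^\nu$, and its set $\Gamma$ is the projection of the original one. The remaining coordinates of $a$ have density at most $(2s)^{-\nu}$. So it suffices to show, for a continuous function on $[-1,1]^\nu$, that $V(a)=\operatorname{vol}\Gamma(a)$ satisfies $\int_{R^\nu}V(a)^2\,da\le C\varepsilon^\nu$. Here $\Gamma(a)=\Gamma(a,\varepsilon)$.

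If $f_a(y)\ge\Phi(a)-\varepsilon$, then $\Phi(b)\ge f_b(y)$ gives $(b-a)\cdot y\le\Phi(b)-\Phi(a)+\varepsilon$. By linearity this holds for all $y\in\Gamma(a)$. Adding the same inequality with $a$ and $b$ interchanged, we get

$$(b-a)\cdot(y-x)\le2\varepsilon\qquad\text{for }y\in\Gamma(a),\ x\in\Gamma(b).\tag{3.1}$$

Let $L(x)=\{b:x\in\Gamma(b)\}$. The set of pairs $(b,x)$ with $x\in\Gamma(b)$ is closed, so $V$ and $\operatorname{vol}L$ are measurable.

Suppose that $V(a)>0$. By John's (1948) theorem there are a point $z$ and an ellipsoid $\mathcal E$ centered at 0 with $z+\mathcal E\subset\Gamma(a)\subset z+\nu\mathcal E$. Let $x\in z+\mathcal E/2$. Then $x+\mathcal E/2\subset\Gamma(a)$, and (3.1) shows that $L(x)\subset a+4\varepsilon\mathcal E^\circ$, where $\mathcal E^\circ$ is the polar ellipsoid. The product of the volumes of $\mathcal E$ and $\mathcal E^\circ$ depends only on $\nu$. Hence $V(a)\operatorname{vol}L(x)\le C_1\varepsilon^\nu$ for a constant $C_1$.

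Let $W$ be the set of pairs $(a,x)$ with $V(a)>0$, $x\in\Gamma(a)$ and $V(a)\operatorname{vol}L(x)\le C_1\varepsilon^\nu$. We have shown that its section at $a$ has volume at least $(2\nu)^{-\nu}V(a)$. Its section at $x$ is contained in $L(x)$, so the integral of $V$ over that section is at most $C_1\varepsilon^\nu$. Thus

$$\int V(a)^2\,da\le(2\nu)^\nu\iint_WV(a)\,da\,dx\le(4\nu)^\nu C_1\varepsilon^\nu.\qquad\square$$

The diameter $D(a,\varepsilon)$ of $\Gamma(a,\varepsilon)$ is the largest of the $V_{\{i\}}$, and therefore

$$\bar P_f\{D(a,\varepsilon)\ge r\}\le C\varepsilon/(sr^2).\tag{3.2}$$

Put $d_j=2^{-j}$ and $\varepsilon_j=d_j^p$ for $j\ge0$. Cut $I$ into $2^{jk}$ closed cubes of side $2d_j$, called the cells of level $j$. Those that meet $\Gamma=\Gamma(a,\varepsilon)$ lie in $\Gamma+[-2d_j,2d_j]^k$. Adding a segment to a convex set increases its volume by the length of the segment times the volume of the projection along it. So the last set has volume $\sum_JV_J(4d_j)^{k-|J|}$, and

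$$\#\{\text{cells of level }j\text{ meeting }\Gamma(a,\varepsilon)\}\le2^k\sum_JV_J(a,\varepsilon)\,d_j^{-|J|}.\tag{3.3}$$

LEMMA 3.2. *For each $t>0$ there is a function $\rho(a,t)\ge0$ with $\bar E_f\,\rho(a,t)\le4kt/s$ such that $\Delta(x)\le t|x-\chi|$ implies $|x-\chi|\le\rho(a,t)$.*

PROOF. With $e_i$ the coordinate vectors, put

$$\rho(a,t)=t^{-1}\sum_{i=1}^k\,[\Phi(a+2te_i)+\Phi(a-2te_i)-2\Phi(a)].$$

As a function of $a_i$, $\Phi$ is convex with slopes in $[-1,1]$. So the $i$th bracket is nonnegative and its integral over $a_i\in R$ is at most $2(2t)^2$. This gives the bound on the mean.

Given $x$, choose $u=\pm e_i$ with $u\cdot(x-\chi)=|x-\chi|$. Then $\Phi(a+2tu)\ge\Phi(a)-\Delta(x)+2tu\cdot x$ and $\Phi(a-2tu)\ge\Phi(a)-2tu\cdot\chi$. The $i$th bracket is thus at least $2t|x-\chi|-\Delta(x)\ge t|x-\chi|$. □

We turn to the estimate and assume Conditions 2.1 and 2.3 through Lemma 3.7.

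DEFINITION 3.3. Let $m\ge1$. Each of the following operations uses new observations.

- A *reading* of size $m$ at $x$ is the median of nine averages, each of $\lceil m\rceil$ responses at $x$.
- A *fit* of size $m$ on a cube $Q\subset I$ takes readings of size $m$ on the regular grid of $(p_0+1)^k$ points of $Q$. It interpolates them by a polynomial $\hat f_Q$ of degree at most $p_0$ in each variable.
- A *duel* of size $m$ takes a reading of size $m$ at each of two points and keeps the point with the larger reading.
- A *tournament* of size $m$ among $N$ points proceeds in rounds $i=0,1,\dots$ until one point is left. In round $i$ the remaining points are paired, with at most one bye, and the pairs play duels of size $m(3/2)^i$.

Below, $\|\cdot\|$ denotes the conditional $L_8$ norm given the observations that precede the operation in question.

LEMMA 3.4. *A reading, fit or duel uses at most $Cm$ observations, and a tournament at most $CNm$. In each case there is a $\zeta\ge0$ with $\|\zeta\|\le Cm^{-1/2}$ such that the following holds. A reading errs by at most $\zeta$. The winner of a duel or tournament has a value of $f$ within $\zeta$ of the best entrant. A fit on a cube of side $2d$ satisfies, with a constant $C_0$,*

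$$\sup_Q|\hat f_Q-f|+d\,\sup_Q\sum_i|\partial_i(\hat f_Q-f)|\le C_0d^p+\zeta.\tag{3.4}$$

PROOF. If a reading errs by more than $t$, so do five of its nine averages. By Chebyshev's inequality and successive conditioning, this has probability at most $\binom95(\sigma^2/(mt^2))^5$. The assertions on readings and duels follow.

On $Q$, the function $f$ is within $Cd^p$ of its Taylor polynomial of degree $p_0$ at the center, and the first derivatives are within $Cd^{p-1}$. Interpolation reproduces that polynomial. Data bounded by $t$ have an interpolant bounded by $Ct$, with derivatives bounded by $Ct/d$. This proves (3.4).

Round $i$ of a tournament has at most $N2^{-i}$ duels, which gives the count. In that round the best remaining value of $f$ falls by at most the $\zeta$ of a single duel, the one played by the best remaining point. The norms of these losses are summable to $Cm^{-1/2}$. □

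DEFINITION 3.5. Let $A$ be a large constant and let $S_0=\{I\}$. Stage $j=0,1,\dots$ starts from a set $S_j$ of $N_j$ cells of level $j$. Put

$$w_j=\big(N_j/(n\varepsilon_j^2)\big)^{1/2}.$$

If $N_j=0$ or $w_0+\dots+w_j>1$, the search stops. Otherwise put $m_j=1/(w_j\varepsilon_j^2)$ and carry out the following steps.

1. Make a fit of size $m_j$ on each $Q\in S_j$, and let $x_Q$ maximize $\hat f_Q$ on $Q$.
2. Hold a tournament of size $m_j$ among the $x_Q$. At the winner $y_j$ take a reading $\hat y_j$ of size $m_j$.
3. Keep $Q$ if $\hat f_Q(x_Q)\ge\hat y_j-A\varepsilon_j$. Let $S_{j+1}$ consist of the $2^k$ subcells of each cell kept.
4. Put $z_0=y_0$. For $j\ge1$, let $z_j$ be the winner of a duel of size $n^{1/2}/\varepsilon_j$ between $z_{j-1}$ and $y_j$.

Stage 0 is always carried out, and the search is finite. Let $z$ be the last $z_j$. Choose a cube $Q\subset I$ of side $2h_n$ containing $\{x\in I:|x-z|\le h_n\}$. Make a fit of size $n$ on it, and let $T_n$ maximize this fit on $Q$.

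Since $N_jm_j=nw_j$ and $n^{1/2}/\varepsilon_j\le nw_j$, stage $j$ uses at most $Cnw_j$ observations. The whole procedure therefore uses at most $C_*n$, for a constant $C_*$. The bounds in Section 4 change only by constant factors when $n$ is replaced by $\lfloor n/C_*\rfloor$, so we analyze the procedure as written.

By (3.4) applied to the last fit, there is a $Z\ge0$ with $\|Z\|\le C$ such that

$$f(x)-f(T_n)\le Z\kappa_n|x-T_n|\qquad\text{for all }x\in Q.\tag{3.5}$$

Also $|T_n-z|\le2h_n$. Hence the variable

$$\Delta^*=\Delta_f(z)+2Zn^{-1/2}$$

bounds the shortfall at both $z$ and $T_n$. Let $M_j$ be the number of cells of level $j$ that meet $\{\Delta_f\le2A\varepsilon_j\}$, and put

$$H_\ell=\Big(\sum_{j=0}^\ell M_j^{1/2}/\varepsilon_j\Big)^2,\qquad B=A+1.$$

LEMMA 3.6. *The constant $A$ can be chosen, depending only on $p,k,K,\sigma$, so that for all $f\in F$, $n\ge1$ and $\ell\ge0$,*

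$$P_f\{\Delta^*>B\varepsilon_\ell\}\le C(H_\ell/n)^2,\qquad E_f[\Delta^*;\Delta^*>B]\le Cn^{-2}.\tag{3.6}$$

PROOF. Fix nested cells $Q_j^*$ of level $j$ containing $\chi(f)$. Let $G_j$ be the event that stages $0,\dots,j-1$ are carried out and $Q_j^*\in S_j$.

Suppose that $G_j$ holds and stage $j$ is carried out, and condition on the earlier stages. We have $m_j^{-1/2}=\varepsilon_jw_j^{1/2}$. Lemma 3.4, applied to the fit on $Q_j^*$ and to the tournament, gives

$$\Delta_f(y_j)\le2C_0\varepsilon_j+\zeta,\qquad\|\zeta\|\le C\varepsilon_jw_j^{1/2}.\tag{3.7}$$

It follows that, for each $Q\in S_j$,

$$\big|\hat f_Q(x_Q)-\hat y_j+\min_Q\Delta_f\big|\le3C_0\varepsilon_j+\zeta_Q,\qquad\|\zeta_Q\|\le C\varepsilon_jw_j^{1/2}.$$

Take $A\ge6C_0$. By Markov's inequality, each of the following events has conditional probability at most $\delta w_j^4$, where $\delta=CA^{-8}$ and $C$ does not depend on $A$:

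(i) $\Delta_f(y_j)>A\varepsilon_j$;

(ii) $Q_j^*$ is not kept;

(iii) a given cell with $\min_Q\Delta_f>2A\varepsilon_j$ is kept.

Fix $A$ so large that $2^k\delta^{1/2}\le4^{-p-1}$.

Since $w_j\le1$, the number of cells kept as in (iii) has conditional mean at most $\delta N_j$. Its conditional second moment is thus at most $\delta N_j^2$. At most $M_j$ other cells are kept. So $b_j=(E_fN_j^21_{G_j})^{1/2}$ satisfies $b_0=1$ and

$$b_{j+1}\le2^kM_j+2^k\delta^{1/2}b_j.$$

For $v_j=b_j^{1/2}/\varepsilon_j$ this gives $v_{j+1}\le CM_j^{1/2}/\varepsilon_j+v_j/2$. As $M_0=1$, we obtain $\sum_{j\le\ell}v_j\le CH_\ell^{1/2}$. Note that $n^{-1/2}v_j$ is the $L_4$ norm of $w_j1_{G_j}$.

Call stage $\ell$ successful if it is carried out and $\Delta_f(y_\ell)\le A\varepsilon_\ell$. If it is not successful, then $\sum_{j\le\ell}w_j1_{G_j}>1$, or (ii) occurs on $G_j$ for some $j<\ell$, or (i) occurs on $G_\ell$. The probability of this is at most

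$$E_f\Big(\sum_{j\le\ell}w_j1_{G_j}\Big)^4+\sum_{j\le\ell}E_fw_j^41_{G_j}\le2n^{-2}\Big(\sum_{j\le\ell}v_j\Big)^4\le C(H_\ell/n)^2.$$

The first bound in (3.6) is trivial if $n\varepsilon_\ell^2<1$, because $H_\ell\ge\varepsilon_\ell^{-2}$. Suppose that $n\varepsilon_\ell^2\ge1$. The duel in step 4 of stage $j$ loses an amount $\zeta_j$ with $L_8$ norm at most $Cn^{-1/4}\varepsilon_j^{1/2}$; put $\zeta_j=0$ if it is not held. Whenever stage $\ell$ is carried out,

$$\Delta^*\le\Delta_f(y_\ell)+\xi_\ell,\qquad\xi_\ell=\sum_{j\ge\ell}\zeta_j+2Zn^{-1/2},\qquad E_f\xi_\ell^8\le Cn^{-2}\varepsilon_\ell^4.$$

Thus $P_f\{\xi_\ell>\varepsilon_\ell\}\le Cn^{-2}\varepsilon_\ell^{-4}\le C(H_\ell/n)^2$, which proves the first bound.

For $\ell=0$, the last display and (3.7) with $w_0=n^{-1/2}$ give $E_f(\Delta^*-A)_+^8\le Cn^{-2}$. The second bound follows, since $\Delta^*\le B(\Delta^*-A)^8$ when $\Delta^*>B$. □

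When the regression function is $f_a$, the numbers $M_j$ and $H_\ell$ depend on $a$. By (3.3) and Lemma 3.1 there are functions $U_j(a)\ge0$ with

$$M_j\le2^k(1+U_j),\qquad\bar E_fU_j^2\le C(u_j+u_j^k),\qquad u_j=\varepsilon_j^{1-2/p}/s.\tag{3.8}$$

LEMMA 3.7. *For all $f\in F$, $\bar E_f\big[(1+Z)|T_n-\chi|;\ |z-\chi|\le h_n\big]\le C\kappa_n/s$.*

PROOF. If $|z-\chi|\le h_n$, then $\chi\in Q$, and (3.5) gives $\Delta(T_n)\le Z\kappa_n|T_n-\chi|$. If also $Z\le2^i$, Lemma 3.2 gives $|T_n-\chi|\le\rho(a,2^i\kappa_n)$. Split the expectation over the events $\{Z\le1\}$ and $\{2^{i-1}<Z\le2^i\}$, $i\ge1$. Given $a$, the $i$th event has probability at most $C2^{-8i}$. The total is at most $C\sum_i2^{-6i}\kappa_n/s$. □

The last two lemmas hold for every estimate, under Conditions 2.1 and 2.4. For two regression functions $f$ and $\tilde f$, the chain rule for divergences and Pinsker's inequality give

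$$\sup_{\mathcal A}|P_f(\mathcal A)-P_{\tilde f}(\mathcal A)|^2\le\frac\Lambda2\,E_f\sum_{i=1}^n(f-\tilde f)^2(X_i).\tag{3.9}$$

We also use the fact that a quadratic $-\sum\lambda_ix_i^2/2$ with $0\le\lambda_i\le K/4$ satisfies Condition 2.1 with $K/2$ in place of $K$.

LEMMA 3.8. *There is a constant $\beta_0>0$ such that, if $0<\beta\le\beta_0$ and $2\beta\kappa_n/h_n\le\lambda\le\min(s,K/4)$, then*

$$\sup_{f\in F}\bar P_f\Big\{|T_n-\chi|\ge\frac{\beta\kappa_n}{3\lambda}\Big\}\ge\frac{\lambda}{40s},\qquad\sup_{f\in F}\bar E_f\Delta(T_n)\ge c\beta^2\kappa_n^2/s.$$

PROOF. Let

$$f^\pm(x)=-\lambda x_1^2/2\pm\beta n^{-1/2}\sin(x_1/h_n).$$

If $\beta_0$ is small, both functions are in $F$. Moreover, for each $a$, the left side of (3.9) for $f_a^+$ and $f_a^-$ is then at most $1/4$. The second derivatives in $x_1$ lie in $[-3\lambda/2,-\lambda/2]$.

Put $x^0=a_1/\lambda$. The points of $[-1/2,1/2]$ with $\cos(x^0/h_n)\ge1/2$ form a set of measure at least $1/5$. So $x^0$ falls in this set with probability at least $\lambda/(10s)$.

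For such $a$, the derivative in $x_1$ at $x^0$ is at least $\beta\kappa_n/2$ for $f_a^+$ and at most $-\beta\kappa_n/2$ for $f_a^-$. Put $r=\beta\kappa_n/(3\lambda)$, which is at most $1/6$. The first coordinate of $\chi(f_a^+)$ is then at least $x^0+r$, and that of $\chi(f_a^-)$ at most $x^0-r$. The two probabilities that the first coordinate of $T_n$ errs by $r$ or more therefore add up to at least $1/2$. Averaging over $a$ gives the first assertion. An error of $r$ in that coordinate causes a shortfall of at least $\lambda r^2/4$, which gives the second. □

LEMMA 3.9. *Let $1\le\nu\le k$, $\varepsilon>0$ and $d=\varepsilon^{1/p}$. Let $r_1,\dots,r_\nu\in[d,1/40]$ satisfy $r_1\cdots r_\nu\ge n\varepsilon^2d^\nu$. Then*

$$\sup_{f\in F}\bar P_f\{|T_n-\chi|\ge r_1\}\ge c\prod_{i=1}^\nu\min\{1,\varepsilon/(sr_i^2)\}.$$

PROOF. Put $m_i=10\lceil r_i/d\rceil$ and $\tau_i=2dm_i$, so that $20r_i\le\tau_i\le40r_i\le1$. Let $\varphi$ be infinitely differentiable and supported in $(-1,1)$, with $0\le\varphi\le\varphi(0)=1$. For $\theta\in\prod_{i\le\nu}\{0,\dots,m_i-1\}$ put

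$$q_\theta(x)=\beta\varepsilon\prod_{i=1}^\nu\ \sum_{l=-\infty}^\infty\varphi\big((x_i-2d\theta_i-l\tau_i)/d\big).$$

Choose the constant $\beta$ so small that $q_\theta$ satisfies Condition 2.1 with $K/2$ and that $\Lambda\beta^2/2\le1/25$. Put $\lambda_i=c_1\min(s,\varepsilon/r_i^2)$, where $0<c_1\le\min(1,K/4)$ and $200kc_1<\beta$. Then $f^0=-\sum_{i\le\nu}\lambda_ix_i^2/2$ and $f^\theta=f^0+q_\theta$ belong to $F$.

Fix $a$ with $|a_i|\le\lambda_i/2$ for all $i\le\nu$. Such $a$ have probability $\prod_i\lambda_i/(2s)$. There is a point of $I$ at which $q_\theta=\beta\varepsilon$ and $|x_i-a_i/\lambda_i|\le\tau_i/2$ for all $i\le\nu$. If its other coordinates are chosen optimally, $f_a^0$ is there within $\sum\lambda_i\tau_i^2/8<\beta\varepsilon$ of its maximum. Consequently $q_\theta>0$ at $\chi(f_a^\theta)$.

So $|T_n-\chi(f_a^\theta)|<r_1$ implies the event $\mathcal A_\theta$ that the first coordinate of $T_n$ is within $r_1+d\le\tau_1/10$ of $2d\theta_1+\tau_1\mathbb Z$. Whatever $T_n$ is, this event occurs for at most $m_1/5+1\le3m_1/10$ values of $\theta_1$. Under $f_a^0$, the average over $\theta$ of its probability is thus at most $3/10$.

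The $q_\theta$ have disjoint supports, and there are at least $n\varepsilon^2$ of them. Hence the right side of (3.9) for $f_a^0$ and $f_a^\theta$, averaged over $\theta$, is at most $\Lambda\beta^2/2\le1/25$. The average over $\theta$ of the probability of $\mathcal A_\theta$ under $f_a^\theta$ is therefore at most $3/10+1/5=1/2$. Integrate over $a$ and choose the best $\theta$. □

**4. The results.** Condition 2.1 is assumed throughout. Upper bounds assume Condition 2.3 and refer to the estimate of Definition 3.5. Lower bounds assume Condition 2.4 and hold for every estimate. In Theorems 4.1 and 4.2, $s$ is fixed and the constants may depend on it. Put

$$\gamma=\frac p{2p+1},\qquad\psi_n(r)=\min\{1,\ \kappa_n/r,\ (r/n)^\gamma r^{-2}\}\qquad\text{if }p\ge2,$$

$$\gamma=\frac{2p}{5p+k(2-p)},\qquad\psi_n(r)=\min\{1,\ (r/n)^\gamma r^{-2}\}\qquad\text{if }1<p<2.$$

THEOREM 4.1. *Let $n\ge n_0$.*

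(a) *For all $f\in F$ and $r>0$, $\bar P_f\{|T_n-\chi|\ge r\}\le C\psi_n(r)$.*

(b) *For every estimate and $0<r\le1/40$, $\sup_{f\in F}\bar P_f\{|T_n-\chi|\ge r\}\ge c\psi_n(r)$.*

PROOF. Put $\nu=1$ and $r_*=h_n$ if $p\ge2$. Put $\nu=k$ and $r_*=n^{-\gamma/(2-\gamma)}$ if $p<2$. In both cases

$$2/\gamma=5+\nu(2/p-1).\tag{4.1}$$

For $r_*\le r\le2$ write $\varepsilon=(r/n)^\gamma$. Then $n^{-1/2}\le\varepsilon\le\min(1,r^2)$ and $\psi_n(r)=\varepsilon/r^2$. For $r\le r_*$, $\psi_n(r)$ equals $\min(1,\kappa_n/r)$ if $p\ge2$, and 1 if $p<2$.

(a) By (3.8), $H_\ell^{1/2}\le C(\varepsilon_\ell^{-1}+R_\ell)$, where $R_\ell=\sum_{j\le\ell}U_j^{1/2}/\varepsilon_j$. Since $s$ is fixed, $\bar E_fU_j^2\le C\varepsilon_j^{\nu(1-2/p)}$. By (4.1), the $j$th term of $R_\ell$ has fourth moment at most $C\varepsilon_j^{1-2/\gamma}$. These bounds increase geometrically, so Minkowski's inequality gives $\bar E_fR_\ell^4\le C\varepsilon_\ell^{1-2/\gamma}$.

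Let $O_r$ be the event that at least one of $z$ and $T_n$ is at distance $r$ or more from $\chi$. On $O_r$, $\Delta^*\le t$ implies $D(a,t)\ge r$, and the latter event depends only on $a$. Apply Lemma 3.6 conditionally on $a$, and then (3.2). For $\ell\ge1$ we get

$$\begin{aligned}\bar P_f\{O_r,\ B\varepsilon_\ell<\Delta^*\le B\varepsilon_{\ell-1}\}&\le Cn^{-2}\big(\varepsilon_\ell^{-4}\,\bar P_f\{D(a,B\varepsilon_{\ell-1})\ge r\}+\bar E_fR_\ell^4\big)\\&\le Cn^{-2}\big(\varepsilon_\ell^{-3}r^{-2}+\varepsilon_\ell^{1-2/\gamma}\big).\end{aligned}\tag{4.2}$$

Let $r_*\le r\le2$, and let $\ell_0$ be the first index with $\varepsilon_{\ell_0}\le\varepsilon$. Use (3.2) on $\{\Delta^*\le B\varepsilon_{\ell_0}\}$, (4.2) for $1\le\ell\le\ell_0$, and (3.6) on $\{\Delta^*>B\}$. This yields

$$\bar P_f(O_r)\le C\big(\varepsilon r^{-2}+n^{-2}\varepsilon^{-3}r^{-2}+n^{-2}\varepsilon^{1-2/\gamma}+n^{-2}\big)\le C\varepsilon/r^2,\tag{4.3}$$

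because $n\varepsilon^2\ge1$ and $\varepsilon^{-2/\gamma}=n^2/r^2$.

There is nothing to prove for $r>2$, or for $p<2$ and $r<r_*$. If $p\ge2$ and $r<h_n$, then (4.3) at $h_n$, Lemma 3.7 and Markov's inequality give

$$\bar P_f\{|T_n-\chi|\ge r\}\le C\kappa_n/h_n+C\kappa_n/r\le C\kappa_n/r.$$

(b) Take $n_0$ so large that $r_*\le1/40$. For $r_*\le r\le1/40$, apply Lemma 3.9 with $r_1=r$ and, if $p<2$, with $r_2=\dots=r_k=\varepsilon^{1/2}$. By (4.1), $r_1\cdots r_\nu=n\varepsilon^2d^\nu$. If $p\ge2$, then $r/d=n\varepsilon^2\ge1$. If $p<2$, then $d\le\varepsilon^{1/2}\le r$. So the lemma applies and gives $c\varepsilon/r^2$. By monotonicity in $r$, this also settles all $r<r_*$ if $p<2$, and $h_n/6\le r<h_n$ if $p\ge2$.

Finally let $p\ge2$ and $r<h_n/6$. Put $\lambda_1=\min(s,K/4)$. Lemma 3.8 applies with $\beta=\min(\beta_0,\lambda_1/2)$ and $\lambda=\min\{\lambda_1,\beta\kappa_n/(3r)\}$, and gives $c\min(1,\kappa_n/r)$. □

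THEOREM 4.2. *Let $n\ge n_0$, $q>0$ and $q\ne2-\gamma$. With constants that may depend on $q$, the minimax order of $\sup_{f\in F}\bar E_f|T_n-\chi|^q$ is as follows.*

| | $q\le1$ | $1\le q<2-\gamma$ | $q>2-\gamma$ |
|---|---|---|---|
| $p\ge2$ | $\kappa_n^q$ | $n^{-(p+q-2)/(2p)}$ | $n^{-\gamma}$ |
| $1<p<2$ | $n^{-q\gamma/(2-\gamma)}$ | $n^{-q\gamma/(2-\gamma)}$ | $n^{-\gamma}$ |

*If $p\ge2$, the minimax order of $\sup_{f\in F}\bar E_f\Delta(T_n)$ is $\kappa_n^2$. The estimate of Definition 3.5 attains all of these orders.*

PROOF. The lower bounds in the table follow from Theorem 4.1(b) with $r$ equal to $\kappa_n$, $r_*$ or $1/40$. The lower bound for the shortfall follows from Lemma 3.8 with $\lambda=\lambda_1$ and $\beta$ as in the last proof.

The upper bounds in the table follow by integrating $qr^{q-1}\psi_n(r)$ over $(0,2)$, except when $p\ge2$ and $q\le1$. In that case Jensen's inequality reduces the claim to $q=1$. Lemma 3.7 and (4.3) then give

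$$\bar E_f|T_n-\chi|\le C\kappa_n+h_n\bar P_f(O_{h_n})+\int_{h_n}^2\bar P_f(O_r)\,dr\le C\kappa_n.$$

It remains to bound the shortfall. On $\{|z-\chi|\le h_n\}$ we have $\Delta(T_n)\le Z\kappa_n|T_n-\chi|$, so this event contributes at most $C\kappa_n^2$ by Lemma 3.7. Its complement lies in $O_{h_n}$. Take $r=h_n$, so that $\varepsilon=n^{-1/2}$, and use (4.3), (4.2) and (3.6):

$$\begin{aligned}\bar E_f[\Delta^*;O_{h_n}]&\le B\varepsilon\,\bar P_f(O_{h_n})+Cn^{-2}\sum_{\ell\le\ell_0}\big(\varepsilon_\ell^{-2}h_n^{-2}+\varepsilon_\ell^{2-2/\gamma}\big)+Cn^{-2}\\&\le C\varepsilon^2/h_n^2=C\kappa_n^2.\qquad\square\end{aligned}$$

We now let $s$ vary with $n$, and constants no longer depend on it. Put $s_n=n^{-p/(2p+k)}$ and $\omega=4p-k(p-2)$, and suppose that $\omega\ne0$. For $s_n\le s\le1$ define

$$r_n(s)=\begin{cases}\kappa_n/s&\text{if }s\ge\kappa_n/h_n,\\[2pt](s_n/s)^{(2p+k)/\omega}&\text{if }s<\kappa_n/h_n.\end{cases}$$

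The second case can occur only if $\omega>0$. The two expressions then agree, with value $h_n$, at $s=\kappa_n/h_n$.

THEOREM 4.3. *Let $\omega\ne0$ and $n\ge n_0$.*

(a) *For each $\eta\in(0,1)$ there is a $C_\eta\ge1$ such that $\bar P_f\{|T_n-\chi|\ge C_\eta r_n(s)\}\le\eta$ whenever $f\in F$ and $C_\eta s_n\le s\le1$.*

(b) *For every estimate, $\sup_{f\in F}\bar P_f\{|T_n-\chi|\ge cr_n(s)\}\ge c$ if $s_n\le s\le1$, and $\sup_{f\in F}\bar P_f\{|T_n-\chi|\ge1/40\}\ge c$ if $s\le s_n$.*

PROOF. (a) Use $M_j\le d_j^{-k}$ when $\varepsilon_j\ge s$, and (3.8) otherwise. The $L_4$ norm of $M_j^{1/2}/\varepsilon_j$ is at most $\varepsilon_j^{-1-k/(2p)}$ in the first range. In the second it is at most $C(\varepsilon_j^{-1}+s^{-k/4}\varepsilon_j^{-\omega/(4p)})$. Each of these geometric sequences is nonconstant, so its sum is bounded by a multiple of its largest term. Since $k+\omega/p=4+2k/p$, Lemma 3.6 gives

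$$\bar P_f\{\Delta^*>B\varepsilon_\ell\}\le C\big[(s_n/s)^{4+2k/p}+(n\varepsilon_\ell^2)^{-2}+n^{-2}s^{-k}\varepsilon_\ell^{-\omega/p}\big],\tag{4.4}$$

where the last term is absent if $\omega<0$.

Put $\varepsilon=n^{-1/2}$ if $s\ge\kappa_n/h_n$, and $\varepsilon=sr_n(s)^2$ otherwise. In both cases $n\varepsilon^2\ge1$ and $n^{-2}s^{-k}\varepsilon^{-\omega/p}\le1$. Apply (4.4) at the first $\ell$ with $\varepsilon_\ell\le t\varepsilon$. If that index is 0, use instead the bound $Cn^{-2}\le C(s_n/s)^{4+2k/p}$ from (3.6). It follows that $\bar P_f\{\Delta^*>Bt\varepsilon\}\le\eta/2$ once $t$ and $s/s_n$ exceed a constant depending on $\eta$. Fix such a $t$ and suppose that $\Delta^*\le Bt\varepsilon$.

If $s<\kappa_n/h_n$, use $|T_n-\chi|\le D(a,Bt\varepsilon)$ and (3.2) to finish.

If $s\ge\kappa_n/h_n$, Lemma 3.7 covers the event $|z-\chi|\le h_n$. Off this event, $\Delta(z)\le Bt\kappa_n|z-\chi|$, and so $|T_n-\chi|\le3|z-\chi|\le3\rho(a,Bt\kappa_n)$. Thus $\bar E_f[|T_n-\chi|;\Delta^*\le Bt\varepsilon]\le Ct\kappa_n/s$, and Markov's inequality finishes the proof.

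(b) If $s\ge\kappa_n/h_n$, use Lemma 3.8 with $\lambda=s\min(1,K/4)$ and a small constant $\beta$.

For the other assertions, let $h_n\le r\le1/40$. Lemma 3.9 applies with $\nu=k$, all $r_i=r$ and $\varepsilon=(r^k/n)^{p/(2p+k)}$. Here

$$\varepsilon/(sr^2)=(s_n/s)\,r^{-\omega/(2p+k)}.$$

If $s_n\le s<\kappa_n/h_n$, take $r=\min\{r_n(s),1/40\}$. The ratio is then at least 1, and $r\ge r_n(s)/40$. If $s\le s_n$, take $r=1/40$, and the ratio is at least a positive constant. □

REMARK 4.4. If $\omega>0$, the rate $r_n(s)$ decreases continuously from 1 as $s$ grows beyond $s_n$. If $\omega<0$, which for $p=3$ means $k\ge13$, there is a jump. No estimate is uniformly consistent for $s\le s_n$. But as soon as $s/s_n\to\infty$, the error is $O_P(\kappa_n/s)$, and already $\kappa_n/s_n$ is a negative power of $n$. The borderline cases $\omega=0$ in Theorem 4.3 and $q=2-\gamma$ in Theorem 4.2 are not settled here.

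REMARK 4.5. The upper bounds use only that the coordinates of $a$ are independent with densities at most $1/(2s)$. They are uniform in $f$, so they also hold for a random $f\in F$ independent of $a$. A single infinite design, as in Chen's definition, is obtained by running the procedure with $n=1,2,4,\dots$ and reporting the last completed run.

REMARK 4.6. Without any tilt, Lemma 3.6 with $M_j\le2^{jk}$ gives $E_f\Delta_f(T_n)\le Cn^{-p/(2p+k)}$ for all $f\in F$. This is the order of the lower bound of Wang, Balakrishnan and Singh (2019). The lower bound stated for sequential designs in Theorem 3 of the preprint of Paquier et al. (2026) is larger by a logarithmic factor and is not compatible with it. That sequential elimination removes such a factor is known for finitely many design points [Even-Dar, Mannor and Mansour (2006)].
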